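# Worst-Case Optimal Fair Classification beyond Invariant Feature Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We seek a classifier that is fair in every domain consistent with given causal invariances and, subject to this, has the least worst-case error. Singh et al. (2021) state that fair learning on the source domain achieves this for three fairness criteria, provided a feature set satisfies two invariance assumptions. We show that this statement needs correction. Their classifier loses a sharp factor of 3 under demographic parity, and under the other criteria its error can be near one when the optimum is near zero. We then prove a worst-case optimality theorem that needs neither assumption, includes equalized odds, and allows any number of groups. The optimum is a randomized threshold rule. It is given exactly by a linear program for any list of invariances that condition on the sensitive attribute, and by a second-order cone program for a single invariance that need not. For unrestricted lists, even checking fairness is NP-hard. For a single invariance, we also show that guaranteeing tolerance $\epsilon$ from $n$ source samples costs excess error of order $1/(\epsilon\sqrt n)$.

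## 1 Introduction

A risk score trained in one hospital is often used in others, with different patients and different treatment policies. It should remain accurate there, and it should continue to treat sensitive groups comparably. Since data from the new hospitals may be unavailable, both guarantees must come from knowledge of what stays the same across domains.

Singh, Singh, Mhasawade and Chunara [1] express this knowledge through a causal graph. They select features for which the outcome model and the fairness constraint are both invariant, and train a fair classifier on the source data. Their main theorem states that the result minimizes worst-case error among fair classifiers. The theorem assumes two groups and a density condition, and it omits equalized odds. Its assumptions exclude shifts in the outcome mechanism and in direct causes of the outcome other than the sensitive attribute.

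**Our contributions.** We determine what the source-trained classifier actually guarantees (Theorem 1). Our main result (Theorem 2) gives an exactly worst-case optimal classifier without the restrictions above. In particular, for every causal graph in which the sensitive attribute is caused only by the domain, one linear program gives the optimum under *all* the conditional invariances that the graph implies. We show that some restriction on the invariances is needed for tractability (Theorem 3), and we give a finite-sample guarantee that is sharp in the sample size and the tolerance (Theorem 4).

## 2 Related work

**Fairness.** For a fixed distribution, optimal fair classifiers are group-wise threshold rules, possibly randomized [2, 3]. We borrow from Hardt et al. [2] the description of a classifier by its attainable error rates. Zeng et al. [4] observe that the optimal thresholds depend on group sizes, which is the effect behind Theorem 1. Minimizing the largest group error is studied in [5, 6].

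**Domain adaptation.** Rojas-Carulla et al. [7] prove worst-case optimality of invariant prediction by making the discarded features independent of everything else. Like [1], we reuse this device. Later work examines when stable predictors are worst-case optimal in causal models [8, 9, 10], without fairness constraints.

**Fairness and domain adaptation.** After [1], the closest work is by Mandal et al. [11]. They pose the same min-max problem over re-weightings of a sample and solve it approximately, by discretizing the weights and relaxing the tolerance. Giguere et al. [12] give high-confidence fairness guarantees under demographic shift, and Chen et al. [13] bound violations under bounded shift. Maity et al. [14] show that enforcing fairness can help or harm under subpopulation shift. More recently, Asiaee and Aryan [15] study label shift within groups using unlabelled target data, and Kichutkin and Marx [16] characterize the shifts that preserve path-specific fairness of linear predictors. Our programs describe the feasible set exactly, attain the optimum over all measurable classifiers, and use no target data.

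**Optimization.** Dualizing a robust linear constraint is standard [17]. The fact that a sum of two linear ratios is optimized on an edge of a polytope is classical [18], as is the copositivity test for $2\times2$ matrices [19]. Lemma 1 combines these two facts into constraints that are convex in the classifier. Our hardness proof rests on [20, 21].

## 3 Problem setup

The covariates $X$ take values in a standard Borel space, the sensitive attribute is $A\in\{1,\dots,k\}$ with $k\ge2$, and the outcome is $Y\in\{0,1\}$. The source law is $Q$, and $Q(A=a,Y=y)>0$ for all $a,y$. The target law is an unknown member of a set $\mathcal P$.

### 3.1 Fair classifier

A classifier is a measurable function $f(X,A)\in[0,1]$, the probability of predicting 1. Its error and worst-case error are
$$R_P(f)=\mathbb E_P[Y(1-f)+(1-Y)f],\qquad \bar R(f)=\sup_{P\in\mathcal P}R_P(f).$$

**Fairness metrics.** Each criterion is a list of ordered pairs of events $(G,H)$. Demographic parity (DP) uses the pairs $(\{A=a\},\{A=b\})$ with $a\ne b$. True positive rate equality (TPR) intersects both events with $\{Y=1\}$, and true negative rate equality (TNR) intersects them with $\{Y=0\}$. Equalized odds (EO) uses the pairs of both TPR and TNR.

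**Definition 3.1.** Fix $\epsilon\in[0,1]$. A classifier is *fair for* $P$ if
$$\mathbb E_P[f\mid G]-\mathbb E_P[f\mid H]\le\epsilon$$
for every listed pair with $P(G)P(H)>0$.

Our goal is to attain
$$\mathrm{OPT}=\inf\{\bar R(f): f\text{ is fair for every }P\in\mathcal P\}.\tag{1}$$

### 3.2 An illustrative example

Patients come from two clinics, $W\in\{0,1\}$, and belong to two groups. Given $W$, the variables $A$ and $Y$ are independent, with the following laws for some $\tau\in(0,1)$.

| | $Q(A=1\mid W)$ | $Q(Y=1\mid W)$ |
|---|---|---|
| $W=0$ | $(1-\tau)/2$ | $1/4$ |
| $W=1$ | $(1+\tau)/2$ | $3/4$ |

The source mixes the clinics equally, while a target may mix them in any proportion. A direct cause of $Y$ shifts, so the method of [1] returns no solution. Enforcing fairness in each clinic does not suffice either. The rule $f=W$ is exactly fair in both clinics but has gap $\tau$ in their equal mixture, as in Simpson's paradox.

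If $2\epsilon/\tau+\epsilon\le1$, then under all four criteria an optimal classifier and its value are
$$f(w,a)=\frac12+(2w-1)\frac{\epsilon}{\tau}+(-1)^a\frac\epsilon2,\qquad \mathrm{OPT}=\frac12-\frac{\epsilon}{2\tau}+\frac{\epsilon\tau}{4}.\tag{2}$$
This rule uses the whole tolerance in one direction within each clinic, to offset the gap that pooling creates in the other direction. Appendix F proves (2).

## 4 Joint causal inference and domain adaptation

As in [1, 22], an exogenous context variable $C$ indexes the domains in a joint causal graph, which may have bidirected edges. A $d$-separation $C\perp U\mid T$ gives the *invariance* $P(U\mid T)=Q(U\mid T)$. We first set up a general model of shift.

**Definition 4.1 (Shift model).** Split the covariates as $X=(W,S,Z)$, where any part may be empty, and put $B=(W,A,Y)$. Let $\mathcal M$ be a nonempty set of laws of $B$, each absolutely continuous with respect to $Q_B$. Then $\mathcal P$ consists of all laws $P$ with
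$$P_B\in\mathcal M,\qquad P(S\mid B)=Q(S\mid B).$$

The conditional law of $Z$ is unrestricted. Since we may take $W=X$, the only real requirement is overlap with the source. We specify $\mathcal M$ in two ways.

**Lists of invariances.** Given pairs $(U_j,T_j)$ of disjoint subvectors of $B$, let $\mathcal M$ contain all $M\ll Q_B$ with $M(U_j\mid T_j)=Q(U_j\mid T_j)$ for every $j$. The list is *group-conditional* if each $T_j$ contains $A$. For many graphs this is no restriction.

**Proposition 1.** *Suppose that $C\to A$ is the only edge with an arrowhead at $A$. Then every invariance given by $d$-separation follows from a group-conditional invariance given by $d$-separation.*

**Mixtures of sites.** Let $e$ range over a probability space with law $\nu$, and let $M_e$ be a kernel with $\int M_e\,d\nu\ll Q_B$. We call each $M_e$ a *site* and take
$$\mathcal M=\Big\{\int M_e\,d\mu(e):\ \mu\ll\nu\text{ a probability measure}\Big\}.$$

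This includes a *single invariance* $C\perp U\mid T$ with $A,Y\in U\cup T$, whether or not $A\in T$. Take $W$ to be the covariates in $T$ and $S$ those in $U$. The sites are $M_e=Q(B\mid T=e)$, with $\nu=Q_T$.

## 5 Fair domain adaptation

Write $\eta=Q(Y=1\mid W,S,A)$. Full proofs are in the appendices.

### 5.1 Fair domain adaptation with the source-trained classifier

For a feature set $(S,A)$, the assumptions of [1] are as follows.

**Assumption 1.** $C\perp Y\mid S,A$.

**Assumption 2.** $C\perp S\mid A$ for DP. For the other criteria, $C\perp S\mid Y=y,A$ for each label $y$ that the criterion constrains.

Together they allow only the group proportions, and the discarded features, to change.

**Proposition 2.** *Let $W$ be empty and $0<\eta<1$. For each of the four criteria, a target law satisfies Assumptions 1 and 2 if and only if $P(S,Y\mid A)=Q(S,Y\mid A)$.*

In this setting, a function $f$ of $(S,A)$ has $\bar R(f)=\max_aR_a(f)$, where $R_a$ is the source error in group $a$. Let $\mathcal F_Q$ be the set of such functions that are fair for $Q$. The classifier of [1] is any $\tilde f\in\arg\min_{\mathcal F_Q}R_Q$, and the theorem there states that $\bar R(\tilde f)=\mathrm{OPT}$.

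**Theorem 1 (Source training).** *In the setting of Proposition 2:*

*(a) Under DP, $\bar R(\tilde f)\le3\,\mathrm{OPT}$ for every $k$ and $\epsilon$.*

*(b) For every $\delta>0$ and each criterion, there is a source with $k=2$ and $\epsilon=0$ for which every $\tilde f$ has $\bar R(\tilde f)\ge1-\delta$, while*
$$\mathrm{OPT}\le\tfrac13+\delta\ \text{ under DP},\qquad \mathrm{OPT}\le\delta\ \text{ under TPR, TNR or EO}.$$
*For DP, TPR and TNR, $\eta$ can be taken to have a strictly positive density, as [1] requires.*

The argument in [1] bounds the worst-case error of competitors from below by $R_Q(\tilde f)$, but it does not bound $\bar R(\tilde f)$ from above. Without fairness constraints this step is harmless, because one Bayes rule serves every domain. With them, the optimal rule changes with the group proportions.

### 5.2 Fair domain adaptation under general invariances

We describe a classifier by its *rate function* $r(w,a,y)\in[0,1]$, the probability of predicting 1 given $B=(w,a,y)$. Its loss is $\ell_r=Y(1-r)+(1-Y)r$. Fairness of $r$ for a law of $B$ is defined as in Definition 3.1.

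**Attainable rates.** In the cell $(W,A)=(w,a)$, let $F_{wa}$ be the source distribution function of $\eta$, and let $\pi_{wa}$ be its mean. Put
$$m_{wa}=\pi_{wa}r(w,a,1)+(1-\pi_{wa})r(w,a,0),$$
$$\Lambda^-_{wa}(m)=\int_0^mF_{wa}^{-1}(u)\,du,\qquad\Lambda^+_{wa}(m)=\int_{1-m}^1F_{wa}^{-1}(u)\,du.$$
Call a measurable $r$ *attainable* if, in almost every cell,
$$\Lambda^-_{wa}(m_{wa})\le\pi_{wa}r(w,a,1)\le\Lambda^+_{wa}(m_{wa}).\tag{3}$$
These constraints are convex in $r$.

**Threshold rules.** Let $h^+$ accept the fraction $m_{wa}$ of each cell with the largest $\eta$, randomizing at ties. Let $h^-$ do the same with the smallest $\eta$. For attainable $r$, define
$$f_r=\theta_{wa}h^\pm+(1-\theta_{wa})m_{wa},\qquad\theta_{wa}=\frac{\pi_{wa}\,(r(w,a,1)-m_{wa})}{\Lambda^\pm_{wa}(m_{wa})-\pi_{wa}m_{wa}}.\tag{4}$$
The sign is that of the numerator, and $\theta_{wa}=0$ when the numerator vanishes. This rule ignores $Z$, and it uses $S$ only by comparing $\eta$ with one threshold per cell.

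**Constraints for a list.** Let $\mathcal L$ be the linear span of the residuals $\psi(U_j,T_j)-\mathbb E_Q[\psi\mid T_j]$, over all $j$ and all bounded $\psi$. Let $\mathcal K$ be the weak-* closure in $L^\infty(Q_B)$ of
$$\{\varphi:\ \varphi\le\lambda\text{ for some }\lambda\in\mathcal L\}.$$
When $B$ is finite, this cone is polyhedral and no closure is needed.

**Constraints for sites.** For a pair $(G,H)$, put
$$p_e=M_e(G),\quad q_e=M_e(H),\quad x_e=\int_Gr\,dM_e,\quad z_e=\int_Hr\,dM_e,$$
$$D(e,e')=\epsilon\,p_eq_{e'}-x_eq_{e'}+p_ez_{e'}.$$
Each $D(e,e')$ is affine in $r$.

**Lemma 1 (Two sites suffice).** *A rate function is fair for every mixture of sites if and only if, for each pair $(G,H)$ and $\nu\otimes\nu$-almost every $(e,e')$,*
$$D(e,e)\ge0,\qquad D(e,e')+D(e',e)+2\sqrt{D(e,e)D(e',e')}\ge0.\tag{5}$$

We can now state the main result.

**Theorem 2 (Worst-case optimality).** *Fix any shift model, any $k\ge2$, any $\epsilon\in[0,1]$, and any of DP, TPR, TNR and EO.*

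*(a) The infimum in (1) is attained by a threshold rule $f_r$.*

*(b) Suppose that $\mathcal M$ is given by a group-conditional list. Then $\mathrm{OPT}$ is the minimum of $v$ over attainable $r$ and real numbers $v,t_{GH}$ such that, for all pairs $(G,H)$,*
$$\ell_r-v\in\mathcal K,\qquad(r-t_{GH}-\epsilon)\mathbf 1_G\in\mathcal K,\qquad(t_{GH}-r)\mathbf 1_H\in\mathcal K.\tag{6}$$

*(c) Suppose that $\mathcal M$ consists of mixtures of sites. Then $\mathrm{OPT}$ is the minimum of $\operatorname{ess\,sup}_e\int\ell_r\,dM_e$ over attainable $r$ satisfying (5).*

*In (b) and (c), every optimal $r$ gives an optimal classifier $f_r$. If $(W,S)$ takes finitely many values, (b) is a linear program, and (c) with finitely many sites is a second-order cone program. Their sizes are polynomial in the number of values of $(W,S,A,Y)$ and the number of invariances or sites.*

**Proof sketch.** A target can make $Z$ pure noise, so only the rates matter, and (4) realizes every attainable rate. Group-conditional invariances let the target choose each group's law separately. Each fairness constraint therefore splits into two linear constraints joined by $t_{GH}$. For sites the groups are coupled, but fixing $P(G)$ and $P(H)$ leaves a linear program with two equations, whose vertices use at most two sites. ∎

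Under the assumptions of [1], we obtain a corrected form of their theorem that also covers EO.

**Corollary 1.** *In the setting of Proposition 2, for all four criteria,*
$$\mathrm{OPT}=\min_{f\in\mathcal F_Q}\max_aR_a(f)=\max_{\lambda}\min_{f\in\mathcal F_Q}\sum_a\lambda_aR_a(f),$$
*where $\lambda$ ranges over probability vectors. Every minimizer of $\max_aR_a$ over $\mathcal F_Q$ also solves the standard fair learning problem with group proportions given by a maximizing $\lambda$.*

The feature set in [1] may also omit $A$. Program (6) remains exact in that case (Appendix D).

### 5.3 Practicality of assumptions

A single invariance $C\perp U\mid T$ already describes several common shifts. Only the first satisfies Assumptions 1 and 2 in general.

| What shifts | $U$ | $T$ |
|---|---|---|
| Group proportions | $(S,Y)$ | $A$ |
| Treatments or direct causes of $Y$ | $(S,Y)$ | $(W,A)$ |
| Prevalence within groups | $S$ | $(A,Y)$ |
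| The mix of clinics | $(S,A,Y)$ | $W$ |

The gain over feature selection can be large even when an admissible feature set exists. In the disease scoring graph of [1, Figure 2a], the treatment policy shifts, and the two assumptions exclude both the treatment and the lab test. Let $Y$ be a fair coin independent of its parents, and let the lab value be the exclusive-or of $Y$ and a binary treatment. Every admissible feature set gives error $1/2$. The second row of the table, with $W$ the treatment, gives $\mathrm{OPT}=0$ at $\epsilon=0$ under all four criteria.

Parts (b) and (c) cannot be merged into an efficient fairness test for all lists unless $\mathrm P=\mathrm{NP}$.

**Theorem 3 (Unrestricted lists).** *Fix $k=2$, a rational $\epsilon\in(0,1)$, and any of the four criteria. Given a finite probability table $Q$, four invariances and a classifier $f$, deciding whether $f$ is fair for every $P\in\mathcal P$ is NP-hard under Turing reductions.*

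### 5.4 Proposed algorithm

1. Read the invariances from the graph, and discard $Z$.
2. Compute $\eta$ and its distribution in each cell from the source.
3. Solve the program in Theorem 2(b) or 2(c).
4. Return the rule (4).

For a graph satisfying Proposition 1, one can take $W=X$ and list all group-conditional $d$-separations. If $d$ nonconstant discrete variables have $N$ joint values, the list has at most $3^d\le N^2$ entries. The optimum under all the invariances is therefore found by one linear program of size polynomial in $N$. The program is always feasible.

### 5.5 Extension to finite samples

Consider a single invariance with $W$ finite and $q_{\min}=\min_bQ(B=b)>0$. The features $S$ and $Z$ remain arbitrary. Let $\mathcal H$ be a class of binary functions of $(W,S,A)$ that contains both constants and has VC dimension at most $d$, with the usual measurability conventions. Let $\mathrm{OPT}_{\mathcal H}$ be (1) restricted to the convex hull of $\mathcal H$.

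**Theorem 4 (Finite samples).**

*(a) Given $\epsilon>0$, $\beta\in(0,1)$, $q_{\min}$ and $n$ independent source samples, one can return $\hat f$ such that, with probability at least $1-\beta$, $\hat f$ is fair for every $P\in\mathcal P$ and*
$$\bar R(\hat f)\le\mathrm{OPT}_{\mathcal H}+\frac{c}{\epsilon}\sqrt{\frac{d+\log(1/(q_{\min}\beta))}{n\,q_{\min}}}.$$
*Here $c$ is an absolute constant.*

*(b) Let $0<\epsilon\le1/10$. Suppose that, for every source in Section 3.2, a learner's output is fair for all targets with probability at least $0.9$. Then for one such source with $q_{\min}\ge1/32$, with probability at least $2/3$,*
$$\bar R(\hat f)\ge\mathrm{OPT}+\frac1{160}\min\Big\{1,\frac1{\epsilon\sqrt n}\Big\}.$$

Both parts hold for all four criteria. The upper bound does not depend on the size of the shift and does not relax the tolerance.

## 6 Limitations and discussion

**Knowledge of the causal graph.** The invariances must be correct. As in [1], optimality refers to all laws that satisfy them. This class can be larger than the set of laws that also factorize according to the graph. Fairness and the error bound carry over to that smaller set, but optimality need not.

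**Computation.** A probability table grows exponentially with the number of variables. For continuous $W$, the programs are exact but infinite-dimensional.

**Form of the classifier.** Our rules randomize and use the sensitive attribute, which some applications forbid. Our results are theoretical, and we have not evaluated the rules on clinical data.

## 7 Conclusion and future work

An invariant feature set lets fairness transfer, but source training on it can be far from worst-case optimal. Optimizing rates against the invariances gives the exact optimum, including for shifts that admit no such feature set. Finite-sample rates for general group-conditional lists, and the sharp dependence on $d$ and $q_{\min}$, remain open.

## Appendix A. Propositions 1 and 2: Structure of the invariances

**Proof of Proposition 1.** Suppose that $T$ $d$-separates $C$ from $U$ and that $A\notin T$. Since $A$ is adjacent to $C$, we have $A\notin U$.

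Suppose there were an open path from $A$ to $U$ given $T$. If it passes through $C$, its part from $C$ to $U$ is open. Otherwise it leaves $A$ by a tail, and prefixing $C\to A$ gives an open path from $C$ to $U$. Both cases are impossible.

Thus $T$ separates $\{C,A\}$ from $U$. Weak union gives the $d$-separations $C\perp U\mid T,A$ and $A\perp U\mid T,C$. The second implies $Q(U\mid T,A)=Q(U\mid T)$. Any $P\ll Q$ satisfying the first therefore has $P(U\mid T,A)=Q(U\mid T)$, and hence $P(U\mid T)=Q(U\mid T)$. ∎

**Proof of Proposition 2.** If $P(S,Y\mid A)=Q(S,Y\mid A)$, both assumptions follow by conditioning. For DP, the converse is the chain rule.

For TPR, Assumption 2 gives constants $c_a$ with $P(ds,a,Y=1)=c_aQ(ds,a,Y=1)$. By Assumption 1, this reads
$$\eta(s,a)P(ds,a)=c_a\eta(s,a)Q(ds,a).$$
Dividing by $\eta>0$ gives $P(S\mid A)=Q(S\mid A)$, and the chain rule applies again. For TNR use $1-\eta$. The assumption for EO implies the one for TPR. ∎

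## Appendix B. Theorem 1: Source training

### B.1 The factor of 3

Let $\rho_a(t)$ be the least error in group $a$ among rules with acceptance rate $t$. It is attained by thresholding $\eta$. Mixing rules shows that $\rho_a$ is convex. It is 1-Lipschitz, since mixing a rule with a constant 0 or 1 changes its rate by exactly the $L^1$ distance moved. With $\pi_a=Q(Y=1\mid A=a)$, we also have
$$\rho_a(t)\ge|t-\pi_a|.\tag{7}$$

A classifier is fair exactly when all its group rates lie in a window $[u,u+\epsilon]$ with $u\in[0,1-\epsilon]$. The function $\phi_a(u)=\min_{t\in[u,u+\epsilon]}\rho_a(t)$ is convex and 1-Lipschitz. By Corollary 1, whose proof does not use Theorem 1, $\mathrm{OPT}=\max_a\phi_a(u^*)$ for some $u^*$.

Let $\tilde u$ be a window for $\tilde f$. Since all group weights are positive, $R_a(\tilde f)=\phi_a(\tilde u)$ for every $a$, and $\tilde u$ minimizes $\sum_aQ(A=a)\phi_a$.

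Suppose that $\phi_b(\tilde u)>\mathrm{OPT}$. After replacing $(Y,f)$ by $(1-Y,1-f)$ if necessary, we have $\tilde u>u^*$. By convexity, $\phi_b$ has positive left derivative at $\tilde u$. The weighted sum has nonpositive left derivative there, so some $\phi_a$ has negative left derivative. This $\phi_a$ is strictly decreasing on $[0,\tilde u]$.

A minimizer $t$ of $\rho_a$ with $t<\tilde u+\epsilon$ would lie in the window starting at $\max(0,t-\epsilon)<\tilde u$, contradicting strict decrease. Hence $\rho_a$ is nonincreasing on $[0,\tilde u+\epsilon]$, and
$$\rho_a(\tilde u+\epsilon)\le\rho_a(u^*+\epsilon)=\phi_a(u^*)\le\mathrm{OPT}.$$
By (7), both $\tilde u+\epsilon$ and $u^*+\epsilon$ lie within $\mathrm{OPT}$ of $\pi_a$. Therefore
$$\phi_b(\tilde u)\le\phi_b(u^*)+(\tilde u-u^*)\le3\,\mathrm{OPT}.\qquad∎$$

### B.2 The examples

It suffices to prove (b) up to a constant multiple of a small $\delta$. Let $Z$ be empty and let $S$ be uniform on $(0,1)$ in both groups. "Rate" means acceptance rate for DP and true positive rate for TPR, and $\rho_a(t)$ is the least group error at rate $t$.

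**DP.** In group 1, let $\eta=1/2+\delta$ for $s\le2/3$ and $\eta=1$ otherwise. In group 2, let $\eta=0$. Then $\rho_1$ has slope at most $-2\delta$, $\rho_1(1/3)=1/3+2\delta/3$, and $\rho_2(t)=t$.

**TPR.** In group 1, let $\eta=\mathbf 1\{s>1-\delta\}$. In group 2, let $\eta=\delta$. Then $\rho_1(t)=\delta(1-t)$ and $\rho_2(t)=\delta+(1-2\delta)t$.

In both cases, choose $Q(A=2)>0$ small enough that $\sum_aQ(A=a)\rho_a(t)$ is strictly decreasing. Its unique minimizer is $t=1$, where $\rho_2\ge1-\delta$. On the other hand, $\min_t\max_a\rho_a(t)$ is at most $1/3+\delta$ for DP and at most $\delta$ for TPR.

**Positive density.** In each group, approximate the nondecreasing function $\eta$ in $L^1$ by $C^1$ bijections $\eta_n$ of $[0,1]$ with positive derivative. Then $0<\eta_n(S)<1$, and $\eta_n(S)$ has a strictly positive density. Group errors and rates converge uniformly over all rules; for TPR this uses the positive base rates.

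Fix $t\in(0,1)$ and take the rules attaining $\rho_a(t)$. Mixing each with a constant, with weight $o(1)$, makes its rate exactly $t$ in model $n$. By continuity of $\rho_a$, it follows that
$$\limsup_n\mathrm{OPT}_n\le\min_t\max_a\rho_a(t),$$
and that the optimal fair source error has limit superior at most $\sum_aQ(A=a)\rho_a(1)$.

Conversely, a rule with common rate $t_n$ in model $n$ has group errors at least $\rho_a(t_n)-o(1)$. Source-optimal rules must therefore have $t_n\to1$, so their error in group 2 is at least $1-\delta-o(1)$. A large $n$ gives the claim. Exchanging the labels handles TNR.

**EO.** In both groups, let $S$ be $Y$ flipped independently with probability $\delta$. Take base rates $\delta/2$ and $1-\delta$, and choose $Q(A=2)$ so small that $\pi=Q(Y=1)<\delta$. A fair rule has common false and true positive rates $t_0,t_1$, with $t_1\le t_0(1-\delta)/\delta$. Its source error $\pi+(1-\pi)t_0-\pi t_1$ exceeds $\pi$ unless $t_0=t_1=0$. So $\tilde f=0$, which has error $1-\delta$ in group 2. The fair rule $f=S$ has error $\delta$ in both groups. ∎

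## Appendix C. Lemma 1: Two sites suffice

Fix $(G,H)$. Put $\Phi(e)=(p_e,q_e,x_e,z_e)$ and
$$\Psi(p,q,x,z)=\epsilon pq-xq+pz.$$
The constraint holds for the mixture $\mu$ exactly when $\Psi(\int\Phi\,d\mu)\ge0$. This includes the case where $G$ or $H$ is null, since then $\Psi=0$.

Let $K\subset[0,1]^4$ be the support of the law of $\Phi$ under $\nu$. It is compact, and $x\le p$, $z\le q$ on $K$. The vectors $\int\Phi\,d\mu$ form a convex subset of $\operatorname{conv}K$. This subset is dense, because conditioning $\nu$ on $\Phi$ lying in a small ball approximates any point of $K$. So the constraint holds for all mixtures if and only if $\Psi\ge0$ on $\operatorname{conv}K$.

Suppose that $\Psi<0$ at a finite convex combination of points $v_i=(p_i,q_i,x_i,z_i)\in K$. The first two coordinates $\bar p,\bar q$ of this combination are positive. Discard the points with $p_i=q_i=0$, which are zero vectors. Then
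$$\Big\{\lambda\ge0:\ \sum_i\lambda_ip_i=\bar p,\ \sum_i\lambda_iq_i=\bar q\Big\}$$
is a nonempty polytope on which $\Psi(\sum_i\lambda_iv_i)$ is affine. The minimum is negative and is attained at a vertex, which has at most two nonzero coordinates. Since $\Psi$ is homogeneous, $\Psi<0$ somewhere on a segment joining two points of $K$.

Hence it suffices to test segments. The pairs of points on whose segment $\Psi\ge0$ form a closed set. This set contains $K\times K$ exactly when it contains $(\Phi(e),\Phi(e'))$ almost surely. Finally,
$$\Psi\big(s\Phi(e)+t\Phi(e')\big)=s^2D(e,e)+st\,[D(e,e')+D(e',e)]+t^2D(e',e').$$
A form $\alpha s^2+\beta st+\gamma t^2$ is nonnegative for all $s,t\ge0$ exactly when $\alpha,\gamma\ge0$ and $\beta\ge-2\sqrt{\alpha\gamma}$. This is (5). ∎

## Appendix D. Theorem 2: Worst-case optimality

### D.1 Reduction to rates

The rule $h^+$ is measurable, since
$$h^+=\int_0^1\mathbf 1\big\{(1-\xi)F_{wa}(\eta-)+\xi F_{wa}(\eta)>1-m_{wa}\big\}\,d\xi,$$
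and likewise for $h^-$. Both rules have cell mean $m_{wa}$, and $\mathbb E_Q[h^\pm\eta\mid w,a]=\Lambda^\pm_{wa}(m_{wa})$.

Let $g(W,S,A)$ be a classifier and put $r=\mathbb E_Q[g\mid B]$. Then
$$\mathbb E_Q[g\mid w,a]=m_{wa},\qquad\mathbb E_Q[g\eta\mid w,a]=\pi_{wa}r(w,a,1).\tag{8}$$
If $t$ is the threshold of $h^+$ in the cell, then $(h^+-g)(\eta-t)\ge0$. Taking expectations gives the upper bound in (3). The lower bound is symmetric, so $r$ is attainable.

Conversely, let $r$ be attainable. Since $\Lambda^-_{wa}(m)\le\pi_{wa}m\le\Lambda^+_{wa}(m)$, condition (3) gives $\theta_{wa}\in[0,1]$. By construction, $g=f_r$ satisfies (8). These two identities determine $\mathbb E_Q[f_r\mathbf 1\{Y=y\}\mid w,a]$ for both labels, so $\mathbb E_Q[f_r\mid B]=r$ almost surely. By Definition 4.1,
$$\mathbb E_P[f_r\mid B]=r\quad\text{for every }P\in\mathcal P.\tag{9}$$

Now let $f(X,A)$ be fair for all of $\mathcal P$. Fix a law $\zeta$ for $Z$, and put $g=\int f\,d\zeta$ and $r=\mathbb E_Q[g\mid B]$. For $M\in\mathcal M$, draw $B\sim M$, then $S\sim Q(\cdot\mid B)$, and $Z\sim\zeta$ independently. This law belongs to $\mathcal P$, and under it $\mathbb E[f\mid B]=r$. Thus $r$ is fair for $M$ and $\int\ell_r\,dM\le\bar R(f)$. Together with (9), this proves
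$$\mathrm{OPT}=\inf\Big\{\sup_{M\in\mathcal M}\int\ell_r\,dM:\ r\text{ is attainable and fair for all }M\in\mathcal M\Big\},\tag{10}$$
and shows that every minimizer $r$ gives an optimal $f_r$. Only one law $\zeta$ was needed, so the conclusion also holds if $Z$ is required to have a conditional density, as in [1].

### D.2 Proof of (a)

The classifiers $g(W,S,A)$ form a weak-* compact subset of $L^\infty(Q_{W,S,A})$. Every target law of $(W,S,A,Y)$ has a density with respect to the source law. So each error, and each conditional rate in Definition 3.1, is weak-* continuous in $g$.

The feasible set is therefore closed, and it contains the constants. The worst-case error is lower semicontinuous, so it has a minimizer on this set. The rate function of that minimizer attains (10).

### D.3 Proof of (b)

A law $M\ll Q_B$ satisfies the listed invariances exactly when it integrates every element of $\mathcal L$ to zero. So $\mathcal M$ is convex, and the polar of $\mathcal K$ in $L^1(Q_B)$ consists of the nonnegative multiples of densities of laws in $\mathcal M$. The bipolar theorem gives
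$$\varphi\in\mathcal K\iff\int\varphi\,dM\le0\ \text{ for all }M\in\mathcal M.\tag{11}$$

Thus (6) says that, for all $M\in\mathcal M$, the error is at most $v$ and
$$\mathbb E_M[r\mid G]\le t_{GH}+\epsilon,\qquad\mathbb E_M[r\mid H]\ge t_{GH},$$
whenever these conditional means are defined. This implies fairness.

Conversely, let $r$ be fair for all of $\mathcal M$. Write $G\subseteq\{A=a\}$ and $H\subseteq\{A=b\}$, where $a\ne b$. Take $M,M'\in\mathcal M$ with $M(G)>0$ and $M'(H)>0$. Conditioning on $A$ preserves each invariance because $A\in T_j$. Hence
$$M''=\tfrac12M(\cdot\mid A=a)+\tfrac12M'(\cdot\mid A=b)\in\mathcal M.$$
Fairness for $M''$ gives $\mathbb E_M[r\mid G]-\mathbb E_{M'}[r\mid H]\le\epsilon$. So $t_{GH}=\inf_{M'}\mathbb E_{M'}[r\mid H]$ satisfies (6). This infimum is finite because $Q_B\in\mathcal M$. The program is therefore equivalent to (10).

### D.4 Proof of (c), and program sizes

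For sites, $\sup_M\int\ell_r\,dM=\operatorname{ess\,sup}_e\int\ell_r\,dM_e$. Lemma 1 and (10) now give (c).

If $(W,S)$ is finite, $\Lambda^-_{wa}$ is convex and $\Lambda^+_{wa}$ is concave, each with at most one linear piece per value of $S$. So (3) is a finite linear system. Each membership in $\mathcal K$ needs one table $\psi_j$ per invariance and one inequality per value of $B$ in the support of $Q_B$.

Given nonnegative diagonal terms, the second inequality in (5) is equivalent to the existence of $u\ge0$ with
$$u^2\le D(e,e)D(e',e'),\qquad D(e,e')+D(e',e)+2u\ge0.$$
This is a rotated second-order cone constraint together with a linear one. ∎

### D.5 The setting of Singh et al.

**Proof of Corollary 1.** By Proposition 2 and part (a), it suffices to consider functions of $(S,A)$. For these, fairness for all targets is fairness for $Q$, and $\bar R=\max_aR_a$. The set $\{(R_a(f))_a:f\in\mathcal F_Q\}$ is convex, and it is compact by Section D.2. The minimax theorem gives the equality and a saddle point, which yields the last claim. ∎

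Suppose instead that the selected features omit $A$. Call them $W$, take $S$ empty, and let $\mathcal M$ be the laws $M\ll Q_B$ satisfying $C\perp Y\mid W$ and Assumption 2 for $W$. For TPR or TNR, restrict the functions $\psi$ for the latter invariance to vanish off the constrained label. Then (11) still holds.

An attainable $r$ is now almost surely a function of $(W,A)$. By Assumption 2, $\mathbb E_M[r\mid G]$ and $\mathbb E_M[r\mid H]$ do not depend on $M$. The converse in Section D.3 therefore holds with $t_{GH}=\mathbb E_Q[r\mid H]$, and program (6) is exact.

## Appendix E. Theorem 3: Unrestricted lists

We use two published results.

- Minimizing $y_1y_2$ over a rational polyhedron on which $y_1,y_2>0$ is NP-hard [20].
- For a rational polytope $\{y\ge0:Ey=b\}$, one can compute in polynomial time a polytope $\mathcal T$ of nonnegative three-way arrays with all line sums prescribed, together with a coordinate projection that maps $\mathcal T$ bijectively onto it [21].

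In the first problem, the objective is quasiconcave and does not decrease along recession directions. Its minimum is therefore attained at a point of polynomial bit length, and we may bound the polyhedron and put it in standard form. By binary search, it is NP-hard to decide whether some point of $\mathcal T$ has $y_1y_2<J$ for a given rational $J$.

All arrays in $\mathcal T$ have the same total $N>0$. Let $W=(W_1,W_2,W_3)$ index their entries, and let $S,Z$ be empty. Let $Q_W$ be a relative interior point of $\mathcal T/N$, computed by linear programming. It dominates every point of $\mathcal T/N$.

Impose the three invariances $C\perp(W_i,W_j)$ for $i<j$, and $C\perp(A,Y)\mid W$. The possible laws of $W$ are then exactly $\mathcal T/N$. Moreover $y_i=\mathbb E_P\varphi_i(W)$, where $\varphi_i$ is $N$ times the indicator of one entry.

Let $Y$ be an independent fair coin, so that the four criteria coincide. Put $\gamma=1/(4N)$ and
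$$Q(A=1\mid w)=p(w)=\tfrac12+\gamma\varphi_2(w),\qquad n_\pm(w)=\tfrac12\varphi_1(w)\pm\gamma J.$$
Define
$$f(w,1)=\frac{1+\epsilon}2+\delta\,\frac{n_+(w)}{p(w)},\qquad f(w,2)=\frac{1-\epsilon}2+\delta\,\frac{n_-(w)}{1-p(w)}.$$
Choose a rational $\delta>0$ of polynomial bit length so that both perturbations are at most $\min(\epsilon,1-\epsilon)/2$ in absolute value. Then $f\in[0,1]$, and the rate of group 2 never exceeds that of group 1.

Writing bars for expectations under $P$,
$$\mathbb E_P[f\mid A=1]-\mathbb E_P[f\mid A=2]-\epsilon=\delta\,\frac{\bar n_+-(\bar n_++\bar n_-)\bar p}{\bar p(1-\bar p)}=\frac{\delta\gamma\,(J-y_1y_2)}{\bar p(1-\bar p)}.$$
So $f$ is unfair for some target exactly when $y_1y_2<J$ somewhere on $\mathcal T$. ∎

## Appendix F. Theorem 4: Finite samples

### F.1 Upper bound

Put
$$\delta=c_0\sqrt{\frac{d+\log(1/(q_{\min}\beta))}{n\,q_{\min}}},$$
where $c_0$ is a large absolute constant. If $20\delta\ge\epsilon$, return the constant $1/2$. Otherwise, with probability at least $1-\beta$, every value $b$ of $B$ satisfies
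$$\Big|\log\frac{\hat Q(b)}{Q(b)}\Big|\le\delta,\qquad\sup_{f\in\operatorname{conv}\mathcal H}\big|\mathbb E_{\hat Q}[f\mid b]-\mathbb E_Q[f\mid b]\big|\le\delta,$$
where $\hat Q$ is the empirical law.

Indeed, by Chernoff's inequality the first bound fails for a given $b$ with probability at most $2\exp(-nq_{\min}\delta^2/8)$. When it holds, at least $nq_{\min}/3$ samples have $B=b$. Conditionally on the sampled values of $B$, apply the VC bound: from $m$ samples, the uniform deviation is $O(\sqrt{(d+\log(1/\beta'))/m})$ with probability $1-\beta'$ [23, Theorem 6.8]. A union bound over at most $1/q_{\min}$ values gives the claim. We work on this event.

For a law $\mu$ of $T$, compare the true mixture $M_\mu$ with its empirical version $\hat M_\mu$. Their probabilities agree within a factor $\exp(2\delta)$. After conditioning on any event, they agree within a factor $\exp(4\delta)$, and hence within $4\delta$ in total variation. So, uniformly in $\mu$ and $f$, true and empirical errors differ by at most $5\delta$, and fairness gaps differ by at most $10\delta$.

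Let $\hat f\in\operatorname{conv}\mathcal H$ minimize the empirical worst-case error, subject to (5) for the empirical sites at tolerance $\epsilon-10\delta$. A minimizer exists because the empirical rate vectors form a polytope. By Lemma 1, $\hat f$ is fair at tolerance $\epsilon$ for every true target.

Let $f\in\operatorname{conv}\mathcal H$ be fair for all targets, and put $\theta=20\delta/\epsilon$. The rule $(1-\theta)f+\theta/2$ has true gaps at most $\epsilon-20\delta$, so it is empirically feasible. Therefore
$$\bar R(\hat f)\le\bar R(f)+\theta/2+10\delta\le\bar R(f)+20\delta/\epsilon.$$
Taking the infimum over $f$ proves (a). ∎

### F.2 Solution of the example

In Section 3.2, conditioning on $Y$ only re-weights the clinics, and every weighting arises in this way. So fairness for all targets is the same condition under all four criteria. Put
$$m_w=\frac{f(w,1)+f(w,2)}2,\qquad g_w=f(w,1)-f(w,2),\qquad\bar g=\frac{g_0+g_1}2.$$

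Fairness in each clinic gives $\bar g\ge-\epsilon$. The gap in the equal mixture is $\bar g+\tau(m_1-m_0)$, so fairness there gives $m_1-m_0\le(\epsilon-\bar g)/\tau$.

Now evaluate this same $f$ in the model with parameter $\sigma\in(0,1)$. The two clinic errors are
$$\tfrac14+\tfrac12\big(m_0-\sigma g_0/2\big),\qquad\tfrac34-\tfrac12\big(m_1+\sigma g_1/2\big).$$
Averaging them and using $\sigma<1/\tau$ gives
$$\bar R_\sigma(f)\ge\frac12-\frac14\Big(\frac{\epsilon-\bar g}{\tau}+\sigma\bar g\Big)\ge\frac12-\frac{\epsilon}{2\tau}+\frac{\epsilon\sigma}4.\tag{12}$$
For $\sigma=\tau$, the rule in (2) attains this bound in both clinics.

It remains to check that this rule is fair. Give clinic 1 weight $(1+v)/2$, where $v\in[-1,1]$. Bayes' rule gives
$$P(W=1\mid A=1)-P(W=1\mid A=2)=\tau\,\frac{1-v^2}{1-\tau^2v^2}\in[0,\tau].$$
The gap of the rule is $-\epsilon$ plus $2\epsilon/\tau$ times this quantity, so it lies in $[-\epsilon,\epsilon]$. This proves (2).

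### F.3 Lower bound

Take $\sigma=4\epsilon$ and $\tau=\sigma+u$, where $u=\min\{\epsilon,1/(4\sqrt n)\}$. Then $\tau\le5\epsilon\le1/2$, so both sources have $q_{\min}\ge1/32$, and (2) applies to both. Moreover,
$$\mathrm{KL}(Q_\sigma\,\|\,Q_\tau)\le\chi^2(Q_\sigma\,\|\,Q_\tau)=\frac{u^2}{1-\tau^2}\le\frac{4u^2}3.$$
By Pinsker's inequality, the two sample laws are within $\sqrt{2n/3}\,u<0.21$ in total variation.

Hence, under $Q_\sigma$, the output is fair for all targets of model $\tau$ with probability at least $0.9-0.21>2/3$. On that event, (12) and (2) give
$$\bar R_\sigma(\hat f)-\mathrm{OPT}_\sigma\ge\frac\epsilon2\Big(\frac1\sigma-\frac1\tau\Big)\ge\frac{u}{40\epsilon}\ge\frac1{160}\min\Big\{1,\frac1{\epsilon\sqrt n}\Big\}.\qquad∎$$
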